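# A Short Convergence Proof for Proximal Minimization with B-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Kiwiel's convergence theorem for the inexact Bregman proximal descent method, with a closed proper convex objective and kernel $h$ on $\mathbb R^n$, stepsizes $c_k>0$ of infinite sum, and errors $\epsilon_k\ge0$. If the $c_k$-weighted means of the errors tend to zero, the objective values decrease to their infimum over the domain of $h$. If $h$ is a $B$-function, $\sum_k c_k\epsilon_k<\infty$ and this infimum is attained, the iterates converge to a point attaining it. The proof uses the affine minorants of $h$ that the method generates. It avoids directional derivatives, and also the usual step of showing that convergence in Bregman distance implies convergence in norm.

**Key words.** Convex programming, proximal methods, Bregman distances, $B$-functions, Opial's argument.

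## 1 Introduction

Let $f:\mathbb R^n\to(-\infty,\infty]$ be closed proper convex, and let $X\subset\mathbb R^n$ be nonempty, closed and convex. For the problem

$$\text{minimize } f(x)\quad\text{over } x\in X, \tag{1.1}$$

the *Bregman proximal minimization* (BPM) method of [CeZ92, ChT93, Eck93] takes

$$x^{k+1}\approx\arg\min\{f(x)+D_h(x,x^k)/c_k : x\in X\}, \tag{1.2}$$

where $c_k>0$ and $D_h$ is the Bregman distance of a convex kernel $h$ [Bre67, CeL81]. Kiwiel [Kiw95] analyzed (1.2) with inexact steps and with kernels called $B$-functions, which need not be differentiable or have closed domains. Our purpose is to give a simpler proof of his main result, [Kiw95, Thm 4.6], with its hypotheses and conclusions unchanged.

The difficult assertion is that the iterates converge. The customary argument (cf. [ChT93, Kiw95, YaT22] and the summary in [Pau23, §1.3]) finds a limit point $y$ with $D_h(y,x^k)\to0$, and then appeals to the implication

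$$D_h(y,x^k)\to0\quad\Longrightarrow\quad x^k\to y. \tag{1.3}$$

For classical Bregman functions, (1.3) comes from an axiom of [CeL81], which was later deduced from the other axioms in [SoS00, Thm 2.4] and [BBC03]. For $B$-functions, [Kiw95] derives it from two lemmas of [TsB91] on directional derivatives, one of which also places the limit points in the domain of $h$. Some recent analyses of iterate convergence work under different hypotheses, such as a solution interior to that domain [BuC21, Lau26] or a Kurdyka–Łojasiewicz-type property [CFS26].

We do without (1.3). Let $h_k\le h$ be the linearization of $h$ at $x^k$. If $\sum_kc_k\epsilon_k<\infty$, the numbers $h_k(x)$ converge at every minimizer $x$ in the domain of $h$. Suppose two distinct such minimizers $y$ and $z$ are limit points of $\{x^k\}$. The definition of a $B$-function then gives $h_k(y)\to h(y)$ and $h_k(z)\to h(z)$. By strict convexity, $h_k$ must eventually exceed $h$ at the midpoint of $y$ and $z$, which is impossible. Evaluating $h_k$ at one other convex combination shows that the limit points lie in the domain of $h$.

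In §2 we recall $B$-functions and prove the one lemma about them that we need. The method is stated in §3. In §4 we prove the theorem and compare the proof with earlier ones. The nondescent version of the method is treated in §5.

We keep the notation of [Kiw95]. For a proper convex function $g$, $C_g=\{x:g(x)<\infty\}$ and
$$\partial_\epsilon g(x)=\{p: g(y)\ge g(x)+\langle p,y-x\rangle-\epsilon\ \ \forall y\}.$$
Further, $\partial g=\partial_0g$ and $C_{\partial g}=\{x:\partial g(x)\neq\emptyset\}$. The function $f_X$ equals $f$ on $X$ and $\infty$ elsewhere. A limit point of a sequence is the limit of a subsequence.

Three textbook facts are quoted, and they serve only to rewrite the limiting objective value and the domain conditions in Theorem 4.2(a). Here $A,A'\subset\mathbb R^n$ are nonempty convex sets.

- **(R1)** $\operatorname{ri}A\ne\emptyset$ and $\operatorname{cl}\operatorname{ri}A=\operatorname{cl}A$. If $y\in\operatorname{cl}A$, $z\in\operatorname{ri}A$ and $0<t\le1$, then $(1-t)y+tz\in\operatorname{ri}A$ [Roc70, Thms 6.1–6.3].
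- **(R2)** If $\operatorname{ri}A\cap\operatorname{ri}A'\ne\emptyset$, then $\operatorname{cl}(A\cap A')=\operatorname{cl}A\cap\operatorname{cl}A'$ [Roc70, Thm 6.5].
- **(R3)** $\operatorname{ri}C_g\subset C_{\partial g}$ for every proper convex $g$ [Roc70, Thm 23.4].

## 2 B-functions

Let $h$ be closed proper convex on $\mathbb R^n$. For $x\in C_h$ and $y\in C_{\partial h}$, let $D_h^\flat(x,y)$ and $D_h^\sharp(x,y)$ be the infimum and the supremum, respectively, of
$$h(x)-h(y)-\langle\gamma,x-y\rangle\quad\text{over }\gamma\in\partial h(y).$$
Put $\mathcal L(x,\alpha)=\{y\in C_{\partial h}:D_h^\flat(x,y)\le\alpha\}$.

**Definition 2.1** ([Kiw95, Def. 2.1]). The function $h$ is a *$B$-function* if it has the following properties.

- **(B1)** It is strictly convex on $C_h$.
- **(B2)** Its restriction to $C_h$ is continuous.
- **(B3)** The sets $\mathcal L(x,\alpha)$, for $x\in C_h$ and $\alpha\in\mathbb R$, are bounded.
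- **(B4)** $D_h^\sharp(y,y^k)\to0$ whenever $x\in C_h$, $\alpha\in\mathbb R$, $\{y^k\}\subset\mathcal L(x,\alpha)$ and $y^k\to y\in C_h\setminus\{x\}$.

Any sequences $\{x^k\}$ and $\{\gamma^k\}$ with $\gamma^k\in\partial h(x^k)$ define the *linearizations*

$$h_k(x)=h(x^k)+\langle\gamma^k,x-x^k\rangle. \tag{2.1}$$

Each $h_k$ is affine, with $h_k\le h$ and $h_k(x^k)=h(x^k)$. By definition,

$$0\le D_h^\flat(x,x^k)\le h(x)-h_k(x)\le D_h^\sharp(x,x^k)\qquad\forall x\in C_h. \tag{2.2}$$

**Lemma 2.2.** *Let $h$ be a $B$-function, let $\gamma^k\in\partial h(x^k)$ for all $k$, and let $S$ be the set of $x\in C_h$ for which $\{h_k(x)\}$ has a finite limit.*

(i) *If $S\neq\emptyset$, then $\{x^k\}$ is bounded and its limit points lie in $C_h$.*

(ii) *At most one limit point of $\{x^k\}$ lies in $S$.*

**Proof.** For $x\in S$, the number $\alpha_x=h(x)-\inf_kh_k(x)$ is finite, and (2.2) gives

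$$\{x^k\}\subset\mathcal L(x,\alpha_x). \tag{2.3}$$

(i) Fix $x\in S$. By (2.3) and (B3), $\{x^k\}$ is bounded. Hence, by (B2), there is a single $t\in(0,1)$ such that the points $z^k=x+t(x^k-x)\in C_h$ satisfy $h(z^k)\le h(x)+1$ for all $k$. Since $h_k$ is affine,

$$(1-t)h_k(x)+t\,h(x^k)=h_k(z^k)\le h(z^k)\le h(x)+1. \tag{2.4}$$

As $\{h_k(x)\}$ is bounded, $\sup_kh(x^k)<\infty$. The closed function $h$ is therefore finite at every limit point.

(ii) Suppose $y\ne z$ are limit points in $S$. By (2.3), a subsequence converging to $y$ lies in $\mathcal L(z,\alpha_z)$, so (B4) and (2.2) give $h_k(y)\to h(y)$ along it. Because $y\in S$, the whole sequence $\{h_k(y)\}$ tends to $h(y)$. By symmetry, $h_k(z)\to h(z)$. Thus

$$h\Big(\frac{y+z}2\Big)\ge h_k\Big(\frac{y+z}2\Big)=\frac{h_k(y)+h_k(z)}2\to\frac{h(y)+h(z)}2, \tag{2.5}$$

contradicting (B1). $\square$

## 3 The BPM method

The following conditions are in force from now on.

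**Assumption 3.1.**

(i) $f$ and $h$ are closed proper convex functions, and $X$ is a nonempty closed convex set.

(ii) The set $C=C_h\cap C_{f_X}$ is nonempty.

(iii) $c_k>0$ and $\epsilon_k\ge0$ for all $k$, and $s_l=\sum_{k=1}^lc_k\to\infty$.

Thus $f_X$ is closed proper convex. We write

$$\bar f=\inf_{C_h}f_X=\inf_Cf\in[-\infty,\infty),\qquad X_*=\operatorname*{Arg\,min}_{C_h}f_X\subset C.$$

The *inexact BPM method* of [Kiw95, §3] starts from $x^1\in C_{f_X}$ and $\gamma^1\in\partial h(x^1)$. For $k\ge1$ it produces $x^{k+1}$ and $\gamma^{k+1}$ such that

$$\gamma^{k+1}\in\partial h(x^{k+1}), \tag{3.1}$$

$$p^{k+1}:=(\gamma^k-\gamma^{k+1})/c_k\in\partial_{\epsilon_k}f_X(x^{k+1}), \tag{3.2}$$

$$f_X(x^{k+1})+[h(x^{k+1})-h_k(x^{k+1})]/c_k\le f_X(x^k). \tag{3.3}$$

Here $h-h_k$ is the distance denoted by $D_h^k(\cdot,x^k)$ in [Kiw95]. As in that paper, the convergence results concern any sequences that satisfy these relations.

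By (3.1)–(3.2), $x^k\in C$, and so $f_X(x^k)\ge\bar f$ for all $k$. By (3.3), $\{f_X(x^k)\}$ is nonincreasing.

## 4 Convergence of the BPM method

One inequality links the linearizations to the objective.

**Lemma 4.1.** *If (3.1)–(3.2) hold, then for all $x\in C$ and $k\ge1$,*

$$h_{k+1}(x)-h_k(x)\ge c_k\,[f_X(x^{k+1})-f_X(x)-\epsilon_k]. \tag{4.1}$$

**Proof.** The affine function $h_{k+1}-h_k$ is nonnegative at $x^{k+1}$ and has gradient $-c_kp^{k+1}$. Its value at $x$ is therefore at least $c_k\langle p^{k+1},x^{k+1}-x\rangle$. Now apply (3.2). $\square$

The next statement is [Kiw95, Thm 4.6].

**Theorem 4.2.** *Let Assumption 3.1 and (3.1)–(3.3) hold.*

(a) *If $\sum_{k=1}^lc_k\epsilon_k/s_l\to0$, then $f_X(x^k)\downarrow\bar f$. Moreover:*

- *$\bar f=\inf_{\operatorname{cl}C}f$, and $\bar f=\inf_Xf$ when $C_{f_X}\subset C_h$.*
- *When $\operatorname{ri}C_h\cap\operatorname{ri}C_{f_X}\neq\emptyset$ (for instance, when $\operatorname{int}C_h\cap C_{f_X}\ne\emptyset$), we have $\bar f=\inf_{\operatorname{cl}C_h\cap\operatorname{cl}C_{f_X}}f=\inf_{\operatorname{cl}C_h}f_X$.*
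- *When $\operatorname{ri}C_{f_X}\subset\operatorname{cl}C_h$ (for instance, when $C_{\partial f_X}\subset\operatorname{cl}C_h$), both $\operatorname{cl}C_{f_X}$ and $\operatorname{Arg\,min}_Xf$ lie in $\operatorname{cl}C_h$.*

(b) *Let $h$ be a $B$-function, and suppose $f_X(x^k)\to\bar f$, $\sum_{k=1}^\infty c_k\epsilon_k<\infty$ and $X_*\ne\emptyset$. Then $x^k\to x^\infty$ for some $x^\infty\in X_*$. This point solves (1.1) when $C_{f_X}\subset C_h$.*

(c) *Suppose $f_X(x^k)\to\bar f$, $C_{f_X}\subset C_h$ and $X_*=\emptyset$. Then $|x^k|\to\infty$.*

**Proof.** (a) Fix $x\in C$ and sum (4.1) over $k=1,\dots,l$. Since $f_X(x^{k+1})\ge f_X(x^{l+1})$ and $h_{l+1}\le h$,

$$s_l\,[f_X(x^{l+1})-f_X(x)]\le h(x)-h_1(x)+\sum_{k=1}^lc_k\epsilon_k. \tag{4.2}$$

Dividing by $s_l$ gives $\lim_lf_X(x^l)\le f_X(x)$. Hence $f_X(x^k)\downarrow\bar f$.

The three further assertions do not involve the method. Take $y\in\operatorname{cl}C$ and $z\in\operatorname{ri}C$. By (R1) and convexity, $\bar f\le(1-t)f(y)+tf(z)$ for $t\in(0,1)$, so $\bar f\le f(y)$. Thus $\bar f=\inf_{\operatorname{cl}C}f$. If $C_{f_X}\subset C_h$, then $C=C_{f_X}$ and $\bar f=\inf_Xf$.

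If the relative interiors meet, (R2) gives
$$C\subset C_{f_X}\cap\operatorname{cl}C_h\subset\operatorname{cl}C_{f_X}\cap\operatorname{cl}C_h=\operatorname{cl}C,$$
so $f$ has infimum $\bar f$ on each of these sets. By (R1), the open set $\operatorname{int}C_h$ meets $\operatorname{ri}C_{f_X}$ whenever it meets $C_{f_X}$. This proves the second assertion. The third follows from $\operatorname{Arg\,min}_Xf\subset\operatorname{cl}C_{f_X}=\operatorname{cl}\operatorname{ri}C_{f_X}$ and (R3).

(b) Let $x\in X_*$. By (4.1), the sequence $h_k(x)+\sum_{j<k}c_j\epsilon_j$ is nondecreasing, and it is bounded above by $h(x)+\sum_{j=1}^\infty c_j\epsilon_j$. Hence $\{h_k(x)\}$ has a finite limit. In the notation of Lemma 2.2, $\emptyset\ne X_*\subset S$.

By Lemma 2.2(i), $\{x^k\}$ is bounded and each limit point $y$ lies in $C_h$. Since $f_X$ is closed, $f_X(y)\le\bar f$, so $y\in X_*\subset S$. By Lemma 2.2(ii) there is only one limit point, and $\{x^k\}$ converges to it. If $C_{f_X}\subset C_h$, then $X_*=\operatorname{Arg\,min}_Xf$.

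(c) Otherwise $\{x^k\}$ has a limit point $y$, and $f_X(y)\le\bar f<\infty$ because $f_X$ is closed. Then $y\in C_{f_X}\subset C_h$, so $y\in X_*$, a contradiction. $\square$

**Remark 4.3** (comparison). The proof of part (b) in [Kiw95] uses the following ingredients, none of which is needed above:

- a third distance $D'_h$, built from directional derivatives;
- upper semicontinuity of those derivatives (Lem. 4.2 there, quoted from [TsB91]);
- the implication (1.3) (Lem. 4.4 there);
- a separate case for a limit point equal to the center $x$ of the level set, which (B4) excludes (Lem. 4.5(iii) there).

The first three are replaced by (2.5). The last disappears because each of the two limit points serves as the center for the other. The remaining imported result, [Kiw95, Lem. 4.3], is replaced by (2.4).

The analyses in [ChT93, YaT22] treat differentiable kernels with closed domains and take (1.3) from the axioms; [Pau23], also in that setting, quotes it from [Kiw97, Lem. 2.16]. For such kernels even (2.4) is unnecessary, and part (b) reduces to (B3), (B4), (4.1) and (2.5).

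**Remark 4.4** (sources). Inequality (4.1) is the three-point estimate of [ChT93], in the inexact form [Kiw95, (4.1)], with a nonnegative term dropped. The telescoping in part (a) is standard (cf. [Gül91, ChT93]), and part (c) and the domain assertions are argued essentially as in [Kiw95].

Lemma 2.2(i) is a variant of the result of Tseng and Bertsekas recorded in [Kiw95, Lem. 4.3]. We claim no novelty for the device of moving along a segment towards $x$. Comparing two limit points is Opial's idea [Opi67]. Its Bregman version in [BuC21, Thm 2.8] passes to the limit in gradients at interior points, which is not available here. Midpoint estimates for Bregman distances go back at least to Csiszár's parallelogram identity [Csi75]. What we have not seen elsewhere is the symmetric use of (B4), followed by (2.5), as a replacement for (1.3).

The derivation of (1.3) in [Kiw95] depends on the continuity of $h$, whereas Lemma 2.2(ii) makes no use of (B2). So the same proof gives a little more.

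**Corollary 4.5.** *In Theorem 4.2(b), instead of being a $B$-function, $h$ need only satisfy (B3) and (B4), be strictly convex on $X_*$, and satisfy one of the following conditions:*

(i) *$C_{f_X}\subset C_h$;*

(ii) *$C_h$ is closed;*

(iii) *$h$ is bounded above on $U\cap C_h$ for some neighborhood $U$ of some $x\in X_*$.*

**Proof.** As before, $X_*\subset S$, and $\{x^k\}$ is bounded by (2.3) and (B3). Every limit point $y$ has $f_X(y)\le\bar f$, so $y\in C_{f_X}\cap\operatorname{cl}C_h$. Under (i) or (ii) this gives $y\in C_h$. Under (iii) the same follows from (2.4), with $\sup_{U\cap C_h}h$ in place of $h(x)+1$. Hence all limit points lie in the convex set $X_*$, and (2.5) shows that there is only one. $\square$

**Example 4.6.** On $\mathbb R^2$ let $q(u,v)=u^2/v$ for $v>0$, $q(0,0)=0$, and $q=\infty$ elsewhere. The function $q$ is closed, convex and positively homogeneous. The kernel $h=q+|\cdot|^2$ is strictly convex, and it satisfies (B3) because $D_h^\flat(x,y)\ge|x-y|^2$. It satisfies (B4) because it is smooth where $v>0$ and, by homogeneity, $D_h^\sharp(0,y)=|y|^2$.

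However, $h(u,u^2)\to1\neq h(0,0)$ as $u\downarrow0$, so $h$ is not a $B$-function. Corollary 4.5(i) still covers it when, e.g., $X=\{(u,v):v\ge u^2\}$.

## 5 Convergence of a nondescent BPM method

Condition (3.3) was used only to obtain (4.2). Hence the companion result [Kiw95, Thm 5.2] requires just one more estimate.

**Theorem 5.1.** *Let Assumption 3.1 and (3.1)–(3.2) hold. If $\sum_{k=1}^ls_k\epsilon_k/s_l\to0$, then $f_X(x^k)\to\bar f$. Whether or not this condition holds, the three further assertions of Theorem 4.2(a) remain valid, as do Theorem 4.2(b,c) and Corollary 4.5 under their stated hypotheses.*

**Proof.** Only the first claim needs proof. At $x=x^k$ the left side of (4.1) is nonpositive, so $f_X(x^{k+1})\le f_X(x^k)+\epsilon_k$. Thus $f_X(x^{l+1})\le f_X(x^{k+1})+\sum_{j=k+1}^l\epsilon_j$ for $k\le l$. For $x\in C$, (4.1) now yields

$$c_k[f_X(x^{l+1})-f_X(x)]\le h_{k+1}(x)-h_k(x)+c_k\sum_{j=k}^l\epsilon_j.$$

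Summing over $k=1,\dots,l$, we obtain

$$s_l[f_X(x^{l+1})-f_X(x)]\le h(x)-h_1(x)+\sum_{j=1}^ls_j\epsilon_j.$$

Hence $\limsup_lf_X(x^l)\le\bar f$, while $f_X(x^l)\ge\bar f$ for all $l$. $\square$
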